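# The Size of Mergeable Summaries for Robust Distinct Elements

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study mergeable summaries that count the distinct entities in a noisy dataset, where items of one entity are within distance $\alpha$ and items of different entities are more than $c\alpha$ apart, for some $c\ge2$. For every norm on $\mathbb{R}^d$, we show that a constant-factor approximation takes $\exp(\Theta(d/c))$ bits in the worst case, up to factors polynomial in $d$ and in the logarithm of the universe size. The upper bound is the bucket sampling of Chen and Zhang, run on a known partition whose description is not charged. The lower bound is new. It holds for arbitrary randomized merge procedures and uses no deletions.

For every fixed $c$, we also show that datasets with $O(N)$ entities and quasi-polynomially many items in a Hamming cube of dimension $\Theta(\log N)$ need summaries of $N/\operatorname{polylog}N$ bits, although one sequential pass needs only $\operatorname{polylog}N$ bits. Finally, we prove a converse to bucket sampling. In any finite metric space, a summary of size subpolynomial in the universe size yields a smart hash function of subpolynomial image distance, at a constant-factor loss in $c$.

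## 1. INTRODUCTION

The number of distinct elements is the standard example of a statistic that can be estimated from a small sketch [11]. The usual sketches have a second property that matters as much as their size: the sketches of two datasets can be merged into a sketch of the union.

Chen and Zhang [5] extended the problem to noisy data, where nearby items represent one entity. Their method, *bucket sampling*, relies on what they call a *smart hash function*, which keeps different entities apart and spreads each entity over few cells. In $d$-dimensional Euclidean space their guarantees need entities to be separated by $d^{3/2}$ times their diameter, or by a factor logarithmic in the number of items. They left smaller separations in high dimensions open. This paper addresses the following question.

> *How small can a mergeable sketch for counting noisy entities be? Is a smart hash function just one way to build such a sketch, or does every small sketch give rise to one?*

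**Motivation.** Mergeability [1] allows a count to be assembled from parts. Typical uses are the following:

- Image collections on many servers are summarized locally, and the summaries are combined along an aggregation tree.
- Hourly summaries of a message log are rolled up into daily and monthly ones after the log is discarded.

Mergeability is also the requirement that makes the question about hashing meaningful, because a single sequential pass needs no hashing. The algorithm of Chakraborty, Vinodchandran and Meel [4] keeps a sample, and it compares items only when it removes the stored copy of an arriving item. Suppose it instead removes the stored item within distance $\alpha$. On a well-shaped stream (Definition 1), it then behaves exactly as it would on the stream of entity names. By [4, Theorem 2], it gives a $(1\pm\epsilon)$ estimate using $O(\epsilon^{-2}\log m\log|U|)$ bits, for $m$ items from any finite metric space $U$.

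That algorithm checks every later item against its sample. A merge has no such opportunity, since both of its inputs are already compressed.

**Problem Definition.** Let $(U,\mathrm{dist})$ be a finite metric space with $|U|\ge4$. A dataset is a finite multiset of items of $U$. Throughout, $\alpha>0$ and $\beta=c\alpha$, where $c\ge2$ is the *separation ratio*.

**Definition 1 (Well-shaped dataset, robust $F_0$ [5]).** *A dataset is $(\alpha,\beta)$-sparse, or well-shaped, if any two of its items are at distance at most $\alpha$ or more than $\beta$. Being within distance $\alpha$ is then an equivalence relation. Its classes are called groups, and $F_0$ is their number.*

**Definition 2 (Mergeable summary).** *A merge tree is a rooted binary tree with a possibly empty dataset at each leaf. In a mergeable summary of size $s\ge1$, each leaf computes an $s$-bit message from its dataset, and each internal node computes an $s$-bit message from the messages of its two children. An estimate is computed from the message of the root.*

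*The summary is a $T$-approximation if, for every merge tree whose combined dataset is $(\alpha,\beta)$-sparse, the estimate lies in $[F_0,TF_0]$ with probability at least $2/3$.*

The functions in Definition 2 are defined on all inputs and are otherwise unrestricted. They may depend on a shared random string, the metric space, the shape of the tree and the node. Only message length is charged. In particular, merging need not be linear, associative or commutative.

We use a worst-case version of smart hashing that does not depend on the dataset. It is also known as a sparse partition [14] or a consistent hash [7]. We write $B(z,r)$ for the closed ball of radius $r$ around $z$.

**Definition 3 (Smart hash function).** *An $(r,D)$-smart hash function with image distance $\rho$ is a partition of $U$ into cells of diameter at most $D$ such that every ball $B(z,r)$, $z\in U$, meets at most $\rho$ cells. The least possible $\rho$ is denoted $\rho_U(r,D)$.*

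**Our Contributions.** We prove the following results.

1. We give a general lower bound for mergeable summaries in terms of the expansion of small sets in the metric space (Theorem 2 in Section 3). The other lower bounds follow from it.

2. For every norm on $\mathbb{R}^d$, the worst-case size of a constant-factor approximation is $\exp(\Theta(d/c))$, up to factors polynomial in $d$ and $\log|U|$. Size $\operatorname{poly}(d,\log|U|)$ is therefore possible exactly when $c=\Omega(d/\log d)$. For $m$ items in Euclidean space of unrestricted dimension, the size is $m^{\Theta(1/c)}$ up to factors polynomial in $\log m$ and $\log|U|$. See Section 4.1.

3. On the Hamming cube of dimension $d=\Theta(c^2\log N)$, at a suitable threshold $\alpha$, a $T$-approximation needs $\Omega(N/(Td^8))$ bits on datasets with at most $2N$ groups and $2^{O(d\log N)}$ items. For fixed $c$ and $T$, storing one item per group is thus optimal up to polylogarithmic factors. See Section 4.2.

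4. In every finite metric space, a $T$-approximation of size $s$ implies
$$\log\rho_U(\alpha/2,7\beta)=O\Big(\sqrt{\log|U|\cdot\log(sT\log|U|)}\Big).$$
Summaries of size $|U|^{o(1)}$ and smart hash functions of image distance $|U|^{o(1)}$ therefore exist in the same spaces, up to constant factors in the distance parameters. See Section 5.

**Related Work.** After [5], near-duplicates were studied for distinct sampling [6], in general metric spaces [24], and for frequency moments [18]. Zhang [24] proves an $\Omega(\sqrt m)$-bit streaming lower bound for a $1.1$-approximation, using datasets that are not well-shaped. MaxSketch [23] consists of maxima of random projections, so it is mergeable. It is small, but its guarantee assumes that the noise and the correlations between entities shrink polylogarithmically with $m$. We know of no earlier lower bound for well-shaped data that is superpolynomial in the length of an item.

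Partitions of Euclidean space with image distance $\exp(O(d/c))\operatorname{poly}(d)$ are due to Filtser [10] and Czumaj et al. [7], and Filtser showed that this tradeoff is nearly optimal among partitions. Our upper bounds combine such partitions with [5], and we claim no new idea for them. Our lower bounds show that no other kind of summary does substantially better.

Mergeable computation has been separated from streaming for other problems through simultaneous communication [9, 16, 22]. Our proof instead uses the size limit at the intermediate nodes of the tree. Polynomial lower bounds for geometric streams with deletions were recently proved for the diameter [17, 20]. They do not apply here, because a mergeable summary need not support deletions.

Several ingredients are borrowed. Deriving lower bounds from metric expansion follows Panigrahy, Talwar and Wieder [21], who did so for near neighbor search. We use superadditivity of information as in [3], and the maximal disjoint family argument of Erdős and Rado [8]. Passing between expansion and partitions by duality is familiar from work such as [2].

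**Preliminaries.** Logarithms are to base 2, and $[n]=\{1,\dots,n\}$. We write $\mathrm{TV}$ for total variation distance. Constants in asymptotic notation are absolute unless stated otherwise. Standard tools are collected in Appendix B, and Table 1 lists the main symbols.

| Symbol | Description |
|---|---|
| $U$, $m$ | item universe; number of items |
| $\alpha,\beta,c$ | group diameter; separation; the ratio $\beta/\alpha$ |
| $s$, $T$ | size in bits; approximation factor |
| $M_v$ | message of node $v$ |
| $G_z$, $\nu$ | candidate groups; the distribution of their index $z$ |
| $N$, $\mu$ | number and distribution of stray items |
| $q$, $W$ | number and height of windows in the merge tree |

Table 1: List of notations

## 2. MERGEABLE BUCKET SAMPLING

We first put bucket sampling [5] in mergeable form, using the sampling levels of Gibbons and Tirthapura [13].

### 2.1 The Algorithm

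Fix a $(2\alpha,\beta)$-smart hash function with image distance $\rho$, and fix a total order on $U$. Let $0<\epsilon\le1/2$ and $\tau=150/\epsilon^2$. Shared randomness gives each cell an independent uniform priority in $[0,1]$.

For $0\le j\le\log|U|$, let $A_j$ be the union of the cells of priority at most $2^{-j}$. Let $A_j^+$ be the set of items within distance $\alpha$ of $A_j$.

**Storage.** For each group that meets $A_j^+$, level $j$ stores the least item of the group in $A_j^+$. If there are more than $40\rho\tau$ such groups, it stores only an overflow flag.

**Merging.** Take the union of the two lists, and keep only the least item of each group. Set the flag if either input had it or if the list is too long. The result is exactly level $j$ of the combined dataset.

**Output.** Let $Y_j$ be the number of items stored at level $j$ that lie in $A_j$. Output $2^jY_j$ for the largest unflagged level with $Y_j\ge\tau$. If there is none, output $Y_0$, or $0$ if level 0 is flagged.

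### 2.2 The Analysis

**Correctness.** Call the least item of a group its *leader*. A group that meets $A_j$ lies entirely in $A_j^+$. So at an unflagged level, $Y_j$ is the number of leaders in $A_j$, and we use this to define $Y_j$ at every level. Different leaders lie in different cells. Hence $Y_j$ is binomial with mean $\lambda_j=2^{-j}F_0$, and it is nonincreasing in $j$.

If $F_0<\tau$, the output is exact. Otherwise let $j^*$ be the largest $j$ with $\lambda_j\ge2\tau$, or $0$ if there is none. Then $\tau\le\lambda_{j^*}<4\tau$.

A group containing $x$ meets $A_j^+$ only if a sampled cell meets $B(x,2\alpha)$. Thus at most $4\rho\tau$ groups meet $A_{j^*}^+$ in expectation, and level $j^*$ is flagged with probability at most $0.1$.

By Chebyshev's inequality, $Y_j\in(1\pm\epsilon)\lambda_j$ for all $j^*\le j\le j^*+3$, except with probability $15/(\epsilon^2\tau)=0.1$. In that case $Y_{j^*}\ge\tau$ (recall that $Y_0=F_0$) and $Y_{j^*+3}<\tau$. The output therefore lies in $(1\pm\epsilon)F_0$ with probability at least $0.8$.

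**Size.** Each of the $O(\log|U|)$ levels holds $O(\rho/\epsilon^2)$ items. Dividing the output by $1-\epsilon$ and rescaling $\epsilon$ gives the following.

**Theorem 1.** *For every finite metric space and $0<\epsilon\le1$, there is a mergeable $(1+\epsilon)$-approximation for $(\alpha,\beta)$-sparse datasets of size $O(\rho_U(2\alpha,\beta)\,\epsilon^{-2}\log^2|U|)$. It succeeds with probability at least $0.8$.*

To construct smart hash functions we use a standard rounding step, proved in Appendix A.

**Lemma 1.** *Give weights $w_A\ge0$ to the subsets $A\subseteq U$ of diameter at most $D$. Suppose that for every $z\in U$, the sets containing $z$ have total weight at least $1$, and the sets meeting $B(z,r)$ have total weight at most $Q$. Then $\rho_U(r,D)\le6Q\ln(4|U|)$.*

## 3. A LOWER BOUND FRAMEWORK FOR MERGE TREES

Let $(G_z)_{z\in I}$ be a finite family of nonempty subsets of $U$, each of diameter at most $\alpha$. The *interior* of $Z\subseteq I$ is
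$$\operatorname{int}(Z)=\{x\in U:\ z\in Z\text{ for every }z\in I\text{ with }x\in G_z\}.$$

**Definition 4 (Expanding family).** *Let $N$ be a positive integer, $0<t\le1$ and $K>0$. The family, together with distributions $\nu$ on $I$ and $\mu$ on $U$, is $(N,t,K)$-expanding with degree $\Delta$ if the following hold.*

- *(Degree.) Each $G_z$ has at most $\Delta$ items, and each item lies in $G_z$ for at most $\Delta$ indices $z$.*
- *(Separation.) Draw two sets independently, each either as $G_z$ with $z\sim\nu$ or as $\{x\}$ with $x\sim\mu$. In each of the three cases, the sets come within distance $\beta$ with probability at most $1/(100N^2)$.*
- *(Expansion.) Every $Z\subseteq I$ with $\nu(Z)\le t$ satisfies*
$$\mu(\operatorname{int}(Z))\le\frac{\nu(Z)}K+\frac1{12N}.$$

Fix such a family, an integer $q\ge3$, and a mergeable $T$-approximation of size $s$. Put
$$W=\lceil5\log(10N\Delta)\rceil,\qquad L=qW,\qquad n=\Big\lfloor\frac N{2TL}\Big\rfloor,\qquad \Lambda=\frac{64TqW^7s}N.$$
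Our goal is to prove
$$N\Lambda\ge\tfrac1{36}\min\{K,\ tN^{1-2/q}\}.\tag{1}$$
This is immediate if $\Lambda\ge1$, so assume $\Lambda<1$. Then $s,q\le N$ and $n\ge N/(4TL)$.

### 3.1 The Hard Distribution

**The Idea.** We hide $N$ *stray* items among a smaller number of very large groups. To count the strays, the root must notice each one with advantage $\Omega(1/N)$.

Follow a stray $x$ upward through $W$ levels of a balanced tree. It meets only $W$ sibling messages. Imagine that a group $G_z$ containing $x$ had been spread under all these siblings. Then $x$ would be one of about $2^W$ similar insertions, and an $s$-bit message could barely depend on it.

So $x$ keeps its influence only if the siblings would have noticed $G_z$, and this must hold for *every* $z$ with $x\in G_z$. But a short message notices few groups, and by expansion a small set of groups has a much smaller interior.

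**The Tree.** We use the complete binary tree of height $L$, with leaves at level 0. For $0\le w<q$, *window* $w$ extends from level $wW$ to level $(w+1)W$. For $0\le h<L$ put $\mathrm{base}(h)=W\lfloor h/W\rfloor$.

**Sprays.** Let $v$ be a node at level $\ell$ or higher. In an *$\ell$-spray of $z$ under $v$*, every level-$\ell$ node $u$ in the subtree of $v$ independently draws a value $\xi_u$:

- With probability $1/2$, $\xi_u=\bot$ and nothing is added.
- Otherwise $\xi_u$ is a uniformly random pair of a leaf under $u$ and an item of $G_z$. That item is added to that leaf.

**The Background.** Draw indices $z_{h,j}\sim\nu$ independently, for $0\le h<L$ and $j\in[n]$. Let $H$ be the list of these indices.

For each non-root node $v$, at level $h$ say, and each $j\in[n]$, toss a coin that shows heads with probability $1/W$. On heads, perform a $\mathrm{base}(h)$-spray of $z_{h,j}$ under $v$. Let $R_v$ record the coins and sprays of $v$. Given $H$, all these choices are independent.

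**The Strays.** A stray is an item $x\sim\mu$ placed at an independent uniformly random leaf $i$. The NO input is the background alone. The YES input is the background plus $N$ independent strays. Each index $z_{h,j}$ contributes at most $2^L$ items, so both inputs have at most $2N2^L$ items.

### 3.2 The Analysis

**Reduction to One Stray.** There are $nL\le N/2$ background sets and $N$ strays. By separation, they are pairwise more than $\beta$ apart with probability at least $0.98$. In that event both inputs are well-shaped. Moreover $TF_0\le N/2$ for the NO input, and $N\le F_0\le2N$ for the YES input.

The probability that the estimate is at least $N$ is therefore larger for YES than for NO, by at least $1/3-0.04>0.29$. If we add the strays one at a time, some stray raises this probability by at least $0.29/N$. By averaging, we can fix the randomness of the summary and the earlier strays so that this remains true. We absorb those earlier strays into the leaf functions. From now on all node functions are deterministic, and there is one random stray $(i,x)$.

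Let $u_0=i,u_1,\dots,u_L$ be the path from $i$ to the root, and let $v_h$ be the sibling of $u_h$. Define the *context*
$$\mathcal C_\ell=\big(H,\ i,\ x,\ (R_{u_h})_{\ell<h<L}\big).$$
It contains more information as $\ell$ decreases. Let $a_\ell$ be the total variation distance between the laws of $M_{u_\ell}$ with and without the stray, conditioned on $\mathcal C_\ell$. By convexity,
$$\mathbf E[a_L]\ge0.29/N.\tag{2}$$

**A Sibling Notices Few Groups.** For $z\in I$, let $b_h(z)$ be the total variation distance, conditioned on $\mathcal C_h$, between the laws of $M_{v_h}$ with and without one extra independent $\mathrm{base}(h)$-spray of $z$ under $v_h$.

These laws do not depend on $x$. They are also unchanged if we condition on $\mathcal C_\ell$ for any $\ell\le h$, because $R_{u_0},\dots,R_{u_h}$ add no items under $v_h$.

**Lemma 2.** *For every $h<L$ and $0<\theta\le1$, with probability at least $1-2^{-W}$,*
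$$\nu(\{z:b_h(z)>\theta\})\le\frac{4W^3s}{\theta^2n}.$$

*Proof.* Condition on $i$, on the indices of all levels other than $h$, and on $R_{u_{h'}}$ for $h'>h$. The set $Z=\{z:b_h(z)>\theta\}$ is now a function of $z_{h,1},\dots,z_{h,n}$, which are still independent with law $\nu$. We bound the $W$-th moment of $\nu(Z)$.

Draw $W$ further indices $z_{h,n+1},\dots,z_{h,n+W}$ from $\nu$. Give each a coin and a spray at $v_h$, as for the first $n$, and let $M$ be the resulting message of $v_h$. For fixed indices, call a $W$-element set $S\subseteq[n+W]$ *visible* if, for every $j\in S$, the following two laws of $M$ are more than $\theta$ apart:

- its law given that all coins in $S$ show tails;
- its law given that coin $j$ shows heads and the other coins in $S$ show tails.

The set $\{n+1,\dots,n+W\}$ is visible exactly when all the new indices lie in $Z$. The experiment is symmetric in the $n+W$ indices, so
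$$\mathbf E[\nu(Z)^W]=\mathbf E[\text{number of visible sets}]\Big/\binom{n+W}W.\tag{3}$$

We now count visible sets for fixed indices. Take any $F\subseteq[n+W]$ with $|F|<W$. Among the sets $S\setminus F$ with $S\supset F$ visible, choose a maximal pairwise disjoint family $P_1,\dots,P_r$.

Condition on all coins in $F$ showing tails, and let $Y_k$ be the vector of coins in $P_k$. The vectors $Y_1,\dots,Y_r$ are independent. For each $k$, consider two values of $Y_k$: all tails, and a single head at one chosen position. Each has probability at least $\frac1W(1-\frac1W)^{W-1}\ge\frac1{eW}$, and the corresponding laws of $M$ are more than $\theta$ apart. By the triangle inequality,
$$\mathbf E\big[\mathrm{TV}(\mathrm{law}(M\mid Y_k),\mathrm{law}(M))^2\big]\ge\frac{\theta^2}{2eW}.$$
Lemma 6 bounds the sum over $k$ of the left side by $s/e$. Hence $r\le2Ws/\theta^2$.

The set $J(F)=P_1\cup\dots\cup P_r$ thus has at most $2W^2s/\theta^2$ elements. It is disjoint from $F$, and by maximality it meets every visible $S\supset F$. Every visible set can therefore be built from $F=\emptyset$ in $W$ steps, each adding to $F$ an element of $J(F)$. So there are at most $(2W^2s/\theta^2)^W$ visible sets.

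Since $\binom{n+W}W\ge(n/W)^W$, equation (3) gives $\mathbf E[\nu(Z)^W]\le(2W^3s/(\theta^2n))^W$. Markov's inequality completes the proof. □

**A Sprayed Group Hides the Stray.** Fix a window $w$ and let $\ell=wW$. For $z$ with $x\in G_z$, perform extra independent $\ell$-sprays of $z$ under each of $v_\ell,\dots,v_{\ell+W-1}$. In this modified input, let $e_w(z)$ be the total variation distance between the laws of $M_{u_{\ell+W}}$ with and without the stray, conditioned on $\mathcal C_\ell$. Put
$$e_w=\sum_{z:\,x\in G_z}e_w(z).$$
The modified input need not be well-shaped, since we use only the length of the messages.

**Lemma 3.** $\mathbf E[e_w]\le2\Delta^2\sqrt{s/2^W}$.

*Proof.* Fix $x$ and an index $z$ with $x\in G_z$. By convexity, conditioning also on all the $R_v$ can only increase the expected distance. So fix $H$, all the $R_v$, and the node $y=u_{\ell+W}$. The leaf $i$ is then uniform under $y$.

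Consider one $\ell$-spray of $z$ under $y$, with its $2^W$ independent values $\xi_u$. Let $P$ be the law of $M_y$, and let $P_{u,\xi}$ be its law given $\xi_u=\xi$. The two laws to be compared are $P_{u,(i,x)}$ and $P_{u,\bot}$, where $u=u_\ell$.

By Lemma 6 and the Cauchy–Schwarz inequality,
$$\mathbf E_u\mathbf E_{\xi_u}\mathrm{TV}(P_{u,\xi_u},P)\le\sqrt{s/2^W}.$$
For each $u$, let $i'$ be a uniform leaf under $u$ and $x'$ a uniform item of $G_z$. The triangle inequality gives
$$\mathbf E_{\xi_u}\mathrm{TV}(P_{u,\xi_u},P)\ge\tfrac12\mathbf E_{i',x'}\mathrm{TV}(P_{u,(i',x')},P_{u,\bot})\ge\tfrac1{2\Delta}\mathbf E_{i'}\mathrm{TV}(P_{u,(i',x)},P_{u,\bot}).$$
Hence $\mathbf E[e_w(z)\mid x]\le2\Delta\sqrt{s/2^W}$. At most $\Delta$ indices $z$ contribute to $e_w$. □

**Crossing a Window.** Still with $\ell=wW$, define
$$\gamma_w=\min\Big\{1,\ \min_{z:\,x\in G_z}\ 2\sum_{h=\ell}^{\ell+W-1}b_h(z)\Big\},$$
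where an empty minimum is infinite. This number is determined by $\mathcal C_\ell$. The next lemma shows that the influence of the stray is *multiplied* by $\gamma_w$, up to the small error $e_w$.

**Lemma 4.** $a_{\ell+W}\le\mathbf E[\gamma_wa_\ell+e_w\mid\mathcal C_{\ell+W}]$.

*Proof.* Condition on $\mathcal C_\ell$. The messages $M_{u_\ell},M_{v_\ell},\dots,M_{v_{\ell+W-1}}$ are then independent, because their remaining randomness belongs to disjoint subtrees. The message $M_{u_{\ell+W}}$ is a fixed function of them.

Let $a'$ be the distance between the laws of $M_{u_{\ell+W}}$ with and without the stray under this conditioning. By data processing, $a'\le a_\ell$.

Let $Q_1$ and $Q_0$ be the laws of $M_{u_\ell}$ with and without the stray. Let $P$ be the joint law of the $W$ sibling messages. For $z$ with $x\in G_z$, let $P^z$ be their joint law after the extra sprays of $z$. Both are product measures, so
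$$\mathrm{TV}(P,P^z)\le\sum_{h=\ell}^{\ell+W-1}b_h(z).$$
As signed measures,
$$(Q_1-Q_0)\otimes P=(Q_1-Q_0)\otimes P^z+(Q_1-Q_0)\otimes(P-P^z).$$
Push this identity forward to $M_{u_{\ell+W}}$ and take half the $\ell_1$ norm. The left side gives $a'$, and the first term on the right gives $e_w(z)$. The second term gives at most
$$\tfrac12\|Q_1-Q_0\|_1\|P-P^z\|_1=2a_\ell\,\mathrm{TV}(P,P^z).$$
Choosing the best $z$, or using $a'\le a_\ell$, we obtain $a'\le\gamma_wa_\ell+e_w$. Finally, $a_{\ell+W}\le\mathbf E[a'\mid\mathcal C_{\ell+W}]$ by convexity. □

**Combining the Windows.** Apply Lemma 4 for $w=q-1,\dots,0$ in turn. At step $w$, the product $\gamma_{q-1}\cdots\gamma_{w+1}$ lies in $[0,1]$ and is determined by $\mathcal C_{(w+1)W}$, so it passes inside the conditional expectation. Using $a_0\le1$, the AM–GM inequality and Lemma 3,
$$\mathbf E[a_L]\le\mathbf E\Big[\prod_w\gamma_w\Big]+\sum_w\mathbf E[e_w]\le\max_w\mathbf E[\gamma_w^q]+2q\Delta^2\sqrt{s/2^W}.\tag{4}$$

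Fix $w$ and $\theta\in(0,1]$. Let $Z$ be the set of indices $z$ with $b_h(z)>\theta/(2W)$ for some $wW\le h<(w+1)W$. If $\gamma_w>\theta$, then $x\in\operatorname{int}(Z)$. By Lemma 2 and a union bound, except with probability $W2^{-W}$,
$$\nu(Z)\le\frac{16W^6s}{\theta^2n}\le\frac{\Lambda}{\theta^2}.$$
The set $Z$ is independent of $x$. So for $\theta\ge\sqrt{\Lambda/t}$, expansion gives
$$\mathbf{Pr}[\gamma_w>\theta]\le\frac\Lambda{K\theta^2}+\frac1{12N}+W2^{-W}.$$
For smaller $\theta$ we bound this probability by 1. Integrating against $q\theta^{q-1}d\theta$ over $[0,1]$, and using $q/(q-2)\le3$,
$$\mathbf E[\gamma_w^q]\le\Big(\frac\Lambda t\Big)^{q/2}+\frac{3\Lambda}K+\frac1{12N}+W2^{-W}.\tag{5}$$

We have $2^W\ge(10N\Delta)^5$, $W\le2^{W/2}$ and $s,q\le N$. Therefore
$$N\Big(W2^{-W}+2q\Delta^2\sqrt{s/2^W}\Big)\le3\cdot10^{-5/2}<0.01.$$
Combining (2), (4) and (5) gives
$$N(\Lambda/t)^{q/2}+3N\Lambda/K\ge0.29-\tfrac1{12}-0.01>\tfrac16.$$
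One of the two terms on the left is at least $1/12$. If it is the first, then $N\Lambda\ge tN^{1-2/q}/12^{2/3}$. If it is the second, then $N\Lambda\ge K/36$. This proves (1), and with it the main theorem.

**Theorem 2.** *Suppose $U$ has an $(N,t,K)$-expanding family of degree $\Delta$. Let $q\ge3$ be an integer and $W=\lceil5\log(10N\Delta)\rceil$. Every mergeable $T$-approximation for $(\alpha,\beta)$-sparse datasets has size*
$$s\ge\frac{\min\{K,\ tN^{1-2/q}\}}{2304\,TqW^7}.$$
*This holds even if correctness is required only on the complete binary tree of height $qW$, for datasets with at most $2N$ groups and $2N2^{qW}$ items.*

## 4. WELL-SHAPED DATASETS IN HIGH DIMENSIONAL SPACES

### 4.1 Normed Spaces

Fix any norm on $\mathbb R^d$ and write $B_r=B(0,r)$. Normalize volume so that $\operatorname{vol}(B_r)=r^d$.

**The Upper Bound.** We use ball carving, as in [7]. Let $U\subset\mathbb R^d$ be finite. Give each nonempty $A\subseteq U$ the weight
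$$w_A=(\beta/2)^{-d}\operatorname{vol}\{y\in\mathbb R^d:U\cap B(y,\beta/2)=A\}.$$
Sets of positive weight have diameter at most $\beta$. The sets containing a given item have total weight 1. The sets meeting a given ball of radius $2\alpha$ have total weight at most $(1+4/c)^d$. Lemma 1 gives $\rho_U(2\alpha,\beta)\le6e^{4d/c}\ln(4|U|)$, and Theorem 1 applies.

**The Lower Bound.** Rescale so that $\alpha=8$, and set $R=2^{23}c$ and $N=2^{6d}$. Let $X$ be a maximal subset of $\mathbb R^d$ with pairwise distances greater than 1. Let $\pi(y)$ be the point of $X$ nearest to $y$, with ties broken by a fixed order. By maximality, $\|\pi(y)-y\|\le1$. Define
$$U=X\cap B_{R+7},\qquad I=\pi(B_{R+2}),\qquad G_z=X\cap B(z,4).$$
Let $\mu$ be the law of $\pi(y)$ for uniform $y\in B_R$. Let $\nu$ be the law of $\pi(y)$ for uniform $y\in B_{R+2}$. We check Definition 4.

*Degree.* The balls of radius $1/2$ around the points of $X$ are disjoint. Comparing volumes, we may take $\Delta=9^d$. In the same way, $|U|\le(2R+15)^d$.

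*Separation.* Each random set lies within distance 5 of the uniform point that generated it. Two sets come within $\beta$ only if these points are within $8c+10\le13c$. This has probability at most $(13c/R)^d\le2^{-19d}\le1/(100N^2)$.

*Expansion.* Let $\nu(Z)\le2^{-d}$, and put
$$Y=\{y\in B_R:\pi(y)\in\operatorname{int}(Z)\},\qquad Y'=\{y\in B_{R+2}:\pi(y)\in Z\}.$$
Suppose $y\in Y$ and $\|y'-y\|\le2$. Then $\pi(y')\in I$ and $\pi(y)\in G_{\pi(y')}$, so $\pi(y')\in Z$. Hence $Y+B_2\subseteq Y'$. If $Y$ is nonempty, the Brunn–Minkowski inequality gives
$$R\,\mu(\operatorname{int}(Z))^{1/d}+2\le(R+2)\,\nu(Z)^{1/d}.$$
Since $4\nu(Z)^{1/d}\le2$, it follows that
$$\mu(\operatorname{int}(Z))\le(1-2/R)^d\,\nu(Z)\le e^{-2d/R}\nu(Z).$$
This also holds when $Y$ is empty.

The family is thus $(N,2^{-d},e^{2d/R})$-expanding. Apply Theorem 2 with $q=3$. Here $tN^{1/3}=2^d\ge K$ and $W=O(d)$. We have proved the following.

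**Theorem 3.** *Fix any norm on $\mathbb R^d$, any $\alpha>0$ and any $c\ge2$. For $(\alpha,c\alpha)$-sparse datasets:*

1. *For every finite $U\subset\mathbb R^d$ and $0<\epsilon\le1$, there is a mergeable $(1+\epsilon)$-approximation of size $O(e^{4d/c}\epsilon^{-2}\log^3|U|)$.*
2. *There is a set $U$ of $(O(c))^d$ points on which every mergeable $T$-approximation has size $\Omega\big(\exp(2^{-22}d/c)/(Td^7)\big)$, even for datasets of $2^{O(d)}$ items.*

For constant $T>1$, size $\operatorname{poly}(d,\log|U|)$ is therefore achievable when $c=\Omega(d/\log d)$ and impossible when $c=o(d/\log d)$.

Because three windows suffice, the hard datasets have only $2^{O(d)}$ items. This also determines the dependence on the number of items.

**Corollary 1.** *Consider $(\alpha,c\alpha)$-sparse datasets of at most $m$ items from a finite subset $U$ of a Euclidean space, with $m$ sufficiently large. In every dimension there is a mergeable $(1+\epsilon)$-approximation of size $m^{O(1/c)}\cdot O(\epsilon^{-2}\log^3|U|)$. For some $U$ of dimension $\Theta(\log m)$ and size $m^{O(\log c)}$, every mergeable $T$-approximation has size at least $m^{\Omega(1/c)}/O(T\log^7m)$.*

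*Proof.* The lower bound is Theorem 3 with $d$ a small constant multiple of $\log m$.

For the upper bound with $c<8$, store all the items. For $c\ge8$, use a shared Johnson–Lindenstrauss map into $O(\log m)$ dimensions. With probability $0.99$, the image of the dataset is $(2\alpha,\beta/2)$-sparse and has the same groups. Apply the summary of Theorem 3, which succeeds with probability $0.8$, to the image of $U$. □

In particular, size polynomial in $\log m$ and $\log|U|$ requires $c=\Omega(\log m/\log\log m)$. For mergeable summaries, the $\Omega(\log m)$ separation assumed in [5, Theorem 4] is thus necessary up to a $\log\log m$ factor.

### 4.2 The Hamming Cube

With more windows, the lower bound becomes almost linear in $F_0$. Let $N\ge8$ and $d\ge Cc^2\log N$ for a sufficiently large constant $C$. Take $U=I=\{0,1\}^d$ with the Hamming distance, and let $\mu$ and $\nu$ be uniform. Put
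$$r=\lfloor d/(10c)\rfloor\ge d/(20c),\qquad\alpha=2r,\qquad G_z=B(z,r).$$
The degree is at most $2^d$.

*Separation.* Two random sets come within $\beta$ only if their centers are within $\beta+2r\le0.3d$. By Lemma 8, this has probability at most $e^{-0.08d}\le1/(100N^2)$.

*Expansion.* Let $\nu(Z)\le1/2$, and let $f(x)$ be the distance from $x$ to the complement of $Z$. Then $\operatorname{int}(Z)=\{x:f(x)>r\}$. Since $\mathbf{Pr}[f=0]\ge1/2$, the lower tail in Lemma 8 gives $\mathbf E[f]\le\sqrt d\le r/2$. The upper tail then gives
$$\mu(\operatorname{int}(Z))\le e^{-r^2/(2d)}\le e^{-d/(800c^2)}\le\frac1{12N}.$$

The family is therefore $(N,1/2,N)$-expanding, and $W=O(d)$. We apply Theorem 2, noting that $N^{1-2/q}\ge N/4$ for $q=\lceil\log N\rceil\le d$.

**Theorem 4.** *There is a constant $C$ such that the following holds for $c\ge2$, $N\ge8$ and $d\ge Cc^2\log N$. Consider $(\alpha,c\alpha)$-sparse datasets in $\{0,1\}^d$ with $\alpha=2\lfloor d/(10c)\rfloor$ and at most $2N$ groups. For every integer $q\ge3$, a mergeable $T$-approximation for such datasets of $2^{O(qd)}$ items has size $\Omega(N^{1-2/q}/(Tqd^7))$. In particular, for $2^{O(d\log N)}$ items the size is $\Omega(N/(Td^8))$.*

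For fixed $c$ and $T>1$, and $d=\Theta(\log N)$, the last bound is $\Omega(N/\log^8N)$. Storing one item per group takes $O(N\log N)$ bits. On the same datasets, the sequential algorithm described in the introduction takes $O(\log^3N)$ bits.

## 5. FROM SUMMARIES TO SMART HASH FUNCTIONS IN GENERAL METRIC SPACES

We now prove a converse to Theorem 1. Fix a finite metric space $U$ that has a mergeable $T$-approximation of size $s$.

**The Idea.** If no good smart hash function exists, duality provides measures under which every set of small *diameter* expands. Theorem 2 needs every set of small *measure* to expand. We obtain this by restricting the measures to a suitable part of the space.

**Duality.** For $A\subseteq U$, let $\Gamma(A)$ be the set of points of $U$ within distance $\alpha/2$ of $A$. Let $Q$ be the least value for which the weights in Lemma 1 exist, with $r=\alpha/2$ and $D=7\beta$. Unit weights on singletons show that $Q\le|U|$.

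The value $Q$ is the optimum of a linear program. The dual program maximizes $\sum_xy_x$ over nonnegative numbers $y_x$ and distributions $\nu$ on $U$, subject to $\sum_{x\in A}y_x\le\nu(\Gamma(A))$ for every $A$ of diameter at most $7\beta$. Taking an optimal solution and setting $\mu(x)=y_x/Q$, we get distributions with
$$\nu(\Gamma(A))\ge Q\,\mu(A)\qquad\text{whenever }\operatorname{diam}(A)\le7\beta.\tag{6}$$

**Lemma 5.** *Suppose $Q\ge2^{64}$. Define $\eta\in(0,1/2]$ by $(2|U|)^\eta=\sqrt Q/2$, and let $N=\lfloor Q^{1/8}/15\rfloor$. Then $U$ has an $(N,N^{-1/6},N^{\eta/6}/2)$-expanding family of degree $|U|$.*

*Proof.* Let $A^*=\{x:\mu(x)\ge1/(2|U|)\}$, so that $\mu(A^*)\ge1/2$. Choose a nonempty $A_0\subseteq A^*$ that minimizes
$$\nu(\Gamma(A_0))\big/\mu(A_0)^{1-\eta}.$$
The minimum is positive, by (6) for singletons. It is at most 2, by comparison with $A^*$.

Let $\mu_0$ be $\mu$ conditioned on $A_0$, and let $\nu_0$ be $\nu$ conditioned on $\Gamma(A_0)$. Minimality gives
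$$\nu_0(\Gamma(A))\ge\mu_0(A)^{1-\eta}\qquad\text{for all }A\subseteq A_0.\tag{7}$$
Since $\mu(A_0)\ge1/(2|U|)$, we also have $\nu(\Gamma(A_0))\le2\mu(A_0)^{1-\eta}\le\sqrt Q\,\mu(A_0)$. Applying (6) to $A\cap A_0$ then gives
$$\mu_0(A)\le Q^{-1/2}\qquad\text{whenever }\operatorname{diam}(A)\le7\beta.\tag{8}$$

Next we remove the regions where $\nu_0$ is concentrated. Put $\beta'=\beta+\alpha$, and call $z\in U$ *crowded* if $\nu_0(B(z,\beta'))>Q^{-1/4}$. Take a maximal set of crowded points with pairwise distances greater than $2\beta'$. Their balls of radius $\beta'$ are disjoint, so there are at most $Q^{1/4}$ of them.

Let $X$ be the union of the balls of radius $2\beta'+\alpha/2$ around these points. It contains every point within $\alpha/2$ of a crowded point. Each of these balls has diameter at most $4\beta+5\alpha\le7\beta$, so (8) gives $\mu_0(X)\le Q^{-1/4}\le1/2$.

Set $A_1=A_0\setminus X$ and $I=\Gamma(A_1)$. Then $A_1\subseteq I$, and no point of $I$ is crowded. We have $\mu_0(A_1)\ge1/2$, and so $\nu_0(I)\ge1/2$ by (7). Let $\mu_1$ be $\mu_0$ conditioned on $A_1$, and let $\nu_1$ be $\nu_0$ conditioned on $I$. Our family is $G_z=B(z,\alpha/2)$ for $z\in I$, with the distributions $\nu_1$ and $\mu_1$. Its degree is at most $|U|$.

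*Separation.* Two random sets come within $\beta$ only if their centers are within $\beta'$. The first center lies in $I$, so it is not crowded. The second is therefore within $\beta'$ of it with probability at most $2Q^{-1/4}$ under $\nu_1$, and at most $2Q^{-1/2}$ under $\mu_1$ by (8). Both are at most $1/(100N^2)$.

*Expansion.* For $Z\subseteq I$, let $A=A_1\cap\operatorname{int}(Z)$. Then $\Gamma(A)\subseteq Z$, so by (7),
$$\nu_1(Z)\ge\nu_0(\Gamma(A))\ge\big(\mu_1(A)/2\big)^{1-\eta}.$$
Hence $\mu_1(\operatorname{int}(Z))\le2\nu_1(Z)^{1+\eta}$. When $\nu_1(Z)\le N^{-1/6}$, this is at most $2N^{-\eta/6}\nu_1(Z)$. □

**Applying the Framework.** Suppose $Q\ge2^{64}$, and apply Theorem 2 to this family with $q=3$. We have $Q^{1/16}\le N\le|U|$, $W=O(\log|U|)$ and $tN^{1/3}=N^{1/6}\ge K$. Therefore
$$sT\log^7|U|=\Omega(Q^{\eta/96}).$$
Since $\eta=\Omega(\log Q/\log|U|)$, this gives
$$\log^2Q=O\big(\log|U|\cdot\log(sT\log|U|)\big).$$
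The last bound is trivial when $Q<2^{64}$. Lemma 1 now yields the following theorem.

**Theorem 5.** *There is a constant $C$ with the following property. If a finite metric space $U$ has a mergeable $T$-approximation of size $s$ for $(\alpha,\beta)$-sparse datasets of at most $|U|^C$ items, where $\beta\ge2\alpha$, then*
$$\rho_U(\alpha/2,7\beta)\le\exp\Big(C\sqrt{\log|U|\cdot\log(sT\log|U|)}\Big).$$

Theorems 1 and 5 together give an equivalence.

**Corollary 2.** *For a sequence of finite metric spaces with $|U|\to\infty$, the following are equivalent.*

1. *For some constants $c\ge2$ and $T$, there are mergeable $T$-approximations of size $|U|^{o(1)}$ for $(\alpha,c\alpha)$-sparse datasets, uniformly in $\alpha$.*
2. *For some constant $c'\ge1$, we have $\rho_U(r,c'r)=|U|^{o(1)}$, uniformly in $r$.*

The first statement gives the second with $c'=14c$. The second gives the first with $c=2c'$ and any constant $T>1$.

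## 6. CONCLUSION

We have shown that bucket sampling, with the right partition, is an optimal mergeable summary for well-shaped data in every normed space, up to the constant in the exponent and factors polynomial in $d$ and $\log|U|$. In general finite metric spaces, summaries of subpolynomial size require smart hash functions. The obstacle comes from merging, since a sequential pass avoids it entirely.

Two quantitative questions remain open. One is the constant in the exponent of Theorem 3, which we have not tried to optimize. The other is whether the bound in Theorem 5 can be improved to a polynomial in $sT\log|U|$.

## 7. REFERENCES

[1] P. K. Agarwal, G. Cormode, Z. Huang, J. M. Phillips, Z. Wei, and K. Yi. Mergeable summaries. *ACM Trans. Database Syst.*, 38(4), 2013.

[2] A. Andoni, A. Naor, A. Nikolov, I. Razenshteyn, and E. Waingarten. Data-dependent hashing via nonlinear spectral gaps. In *STOC*, 2018.

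[3] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *J. Comput. Syst. Sci.*, 68(4), 2004.

[4] S. Chakraborty, N. V. Vinodchandran, and K. S. Meel. Distinct elements in streams: An algorithm for the (text) book. In *ESA*, 2022. Revised version: arXiv:2301.10191.

[5] D. Chen and Q. Zhang. Streaming algorithms for robust distinct elements. In *SIGMOD*, 2016.

[6] J. Chen and Q. Zhang. Distinct sampling on streaming data with near-duplicates. In *PODS*, 2018.

[7] A. Czumaj, A. Filtser, S. H.-C. Jiang, R. Krauthgamer, P. Veselý, and M. Yang. Streaming facility location in high dimension via geometric hashing. arXiv:2204.02095.

[8] P. Erdős and R. Rado. Intersection theorems for systems of sets. *J. London Math. Soc.*, 35, 1960.

[9] J. Feldman, S. Muthukrishnan, A. Sidiropoulos, C. Stein, and Z. Svitkina. On the complexity of processing massive, unordered, distributed data. arXiv:cs/0611108.

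[10] A. Filtser. Scattering and sparse partitions, and their applications. In *ICALP*, 2020.

[11] P. Flajolet and G. N. Martin. Probabilistic counting algorithms for data base applications. *J. Comput. Syst. Sci.*, 31(2), 1985.

[12] R. J. Gardner. The Brunn–Minkowski inequality. *Bull. Amer. Math. Soc.*, 39(3), 2002.

[13] P. B. Gibbons and S. Tirthapura. Estimating simple functions on the union of data streams. In *SPAA*, 2001.

[14] L. Jia, G. Lin, G. Noubir, R. Rajaraman, and R. Sundaram. Universal approximations for TSP, Steiner tree, and set cover. In *STOC*, 2005.

[15] W. B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.*, 26, 1984.

[16] J. Kallaugher, M. Kapralov, and E. Price. The sketching complexity of graph and hypergraph counting. In *FOCS*, 2018.

[17] S. Khanna, A. Padaki, K. Singal, and E. Waingarten. A polynomial space lower bound for diameter estimation in dynamic streams. arXiv:2510.04918, 2025.

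[18] K. Liu and Q. Zhang. Frequency moments in noisy streaming and distributed data under mismatch ambiguity. arXiv:2603.11216, 2026.

[19] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, 1989.

[20] A. Padaki, K. Singal, and E. Waingarten. A near-optimal space lower bound for Euclidean diameter estimation in dynamic streams. arXiv:2609.19089, 2026.

[21] R. Panigrahy, K. Talwar, and U. Wieder. Lower bounds on near neighbor search via metric expansion. In *FOCS*, 2010.

[22] E. Price and Z. Xun. Spectral guarantees for adversarial streaming PCA. arXiv:2408.10332, 2024.

[23] N. Tsikouras, C. Caramanis, and C. Tzamos. MaxSketch: Robust distinct counting in streams via random projections. arXiv:2605.15571, 2026.

[24] Q. Zhang. Robust statistical analysis on streaming data with near-duplicates in general metric spaces. In *PODS*, 2025.

## APPENDIX

## A. PROOF OF LEMMA 1

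Let $\lambda=\ln(4|U|)$, and select each set $A$ independently with probability $\min\{1,\lambda w_A\}$. A given item lies in no selected set with probability at most $e^{-\lambda}=1/(4|U|)$.

The number of selected sets meeting a given ball $B(z,r)$ has mean at most $Q\lambda$, and the hypotheses force $Q\ge1$. By the Chernoff bound, this number exceeds $6Q\lambda$ with probability at most $2^{-6Q\lambda}\le1/(4|U|)$.

So some selection covers $U$ and has at most $6Q\lambda$ sets meeting each ball. Assigning each item to one selected set that contains it gives the required partition. □

## B. MATHEMATICAL TOOLS

We use three standard properties of total variation distance. It is jointly convex, it does not increase when a function is applied to both variables (data processing), and it is subadditive over product measures.

**Lemma 6 (Information in a short message).** *If $Y_1,\dots,Y_r$ are independent discrete random variables and $M$ takes at most $2^s$ values, then*
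$$\sum_{k=1}^r\mathbf E\big[\mathrm{TV}(\mathrm{law}(M\mid Y_k),\mathrm{law}(M))^2\big]\le\frac{s\ln2}2\le\frac se.$$

*Proof.* Measure information in nats. By Pinsker's inequality, the $k$-th term is at most $I(M;Y_k)/2$. By independence, $\sum_kI(M;Y_k)\le I(M;Y_1,\dots,Y_r)\le s\ln2$. □

**Lemma 7 (Brunn–Minkowski inequality; see [12]).** *If $A,B,C\subset\mathbb R^d$ are nonempty bounded Borel sets and $A+B\subseteq C$, then $\operatorname{vol}(C)^{1/d}\ge\operatorname{vol}(A)^{1/d}+\operatorname{vol}(B)^{1/d}$.*

**Lemma 8 (Bounded differences [19]).** *Suppose $f:\{0,1\}^d\to\mathbb R$ changes by at most 1 when one coordinate changes. For a uniform input and $a\ge0$, each of $\mathbf{Pr}[f\ge\mathbf Ef+a]$ and $\mathbf{Pr}[f\le\mathbf Ef-a]$ is at most $e^{-2a^2/d}$.*

**Lemma 9 (Johnson–Lindenstrauss [15]).** *For all $d$ and $m\ge2$, there is a random linear map from $\mathbb R^d$ to $\mathbb R^{O(\log m)}$ such that, for any fixed $m$ points, with probability at least $0.99$ every pairwise Euclidean distance is multiplied by a factor in $[1/2,2]$.*
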